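# Dimension reduction and the black-box cost of global quadratic convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many exact evaluations are needed to reduce the residual of $n$ nonlinear equations to $\varepsilon$ when their conditioning is not controlled. Put $\ell=\log\log(1/\varepsilon)$. For a class of analytic systems whose unknowns can be eliminated one at a time, a nested dimension-reducing method is given and shown to be nearly optimal among all randomized methods. The cost on this class is $\ell^{\,n+o(1)}$ for fixed $n$, and $\exp\Theta(\sqrt{\ell\log n})$ for $C\log n\le \ell\le n$.

The same construction gives worst-case lower bounds for finding one complex zero of $n$ homogeneous polynomials of degree at most $D$ that are accessible only through evaluations. No method reaches relative residual $\varepsilon$ with a number of evaluations polynomial in $n$, $D$ and $\ell$. For $D\ge 8n$, locating a zero within angle $1/3$ takes at least $\frac12\lfloor D/4n\rfloor^{n-1}$ evaluations. Both bounds hold for systems with real coefficients and simple zeros.

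*Keywords:* Dimension-reducing method; Nonlinear elimination; Quadratic convergence; Information-based complexity; Smale's 17th problem

*AMS classification:* 65H10; 65Y20; 68Q17; 65K10

## 1. Introduction

Many methods for a system of equations

$$F(x)=(f_1(x),\dots,f_n(x))=0 \tag{1.1}$$

converge quadratically. Once this convergence has set in, accuracy $\varepsilon$ costs $O(\ell)$ iterations, where $\ell=\log\log(1/\varepsilon)$. However, the region in which it sets in depends on $F$ and may be arbitrarily small.

One remedy is to eliminate the unknowns successively by solving one-dimensional equations (see [11]). These solves are nested, so their costs multiply. Brown's method [4] avoids the nesting by linearization. Grapsa and Vrahatis [7, 8] avoid it by solving $n$ independent one-dimensional equations per iteration and taking a Newton step in the other $n-1$ variables. Their method is quadratically convergent and needs no initial guess for one component. It depends only on the hypersurfaces $f_i=0$, so bad scaling of the individual equations does not affect it.

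It is natural to ask how far this can be taken. Can some method, at polynomial cost per iteration, converge quadratically with no initial guess and regardless of conditioning?

Complex polynomial systems give grounds for hope. Renegar [12] approximates their zeros in $O(\ell)$ operations, uniformly in the coefficients, with a constant that is exponential in $n$. Smale's 17th problem [14], which asks for one zero in average polynomial time, has been solved [2, 5, 10]. For random systems given by a black box, Bürgisser, Cucker and Lairez [6] need on average only polynomially many evaluations in $n$ and the degree $D$.

The known negative results concern other settings. The exponential lower bounds of [9, 13] are for real Lipschitz maps, and rest on localized perturbations that analytic functions do not allow. Those of [3, 17] concern one equation in one unknown. We know of no earlier lower bound, superpolynomial in $n$ and $D$, for finding one complex zero from exact evaluations.

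In this paper we answer the question in the negative and show that the cost of nesting is, in general, unavoidable.

* On a class of analytic systems suited to successive elimination, the optimal number of evaluations is $\ell^{\,n+o(1)}$ for fixed $n$, and $\exp\Theta(\sqrt{\ell\log n})$ for $C\log n\le\ell\le n$ (Corollary 4.3).
* For $n$ black-box forms of degree at most $4n^{3/2}$, and $\ell\ge Cn$, reaching relative residual $\varepsilon$ takes $2^{\Omega(\sqrt n)}$ evaluations in the worst case (Theorem 5.2). Thus Renegar's bound has no black-box counterpart polynomial in $n$ and $D$.
* For black-box forms of degree at most $8n$, locating a zero within angle $1/3$ takes at least $2^{n-2}$ evaluations (Theorem 5.4). Thus the worst-case black-box version of Smale's problem has a negative answer.

The lower bounds allow randomization, derivatives and unlimited exact computation.

Several ingredients are classical. Perturbations that vanish at all earlier queries are used in [3, 17], and Gaussian conditioning under adaptive information is treated in [16]. High-order predictors are familiar in path tracking [15], and so is the encoding of high powers by chains of low-degree equations (see, e.g., [1]). The new ingredient is a triangular masking of the equations, which forces every method through the stages of a nested iteration.

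Section 2 presents the method. Section 3 constructs the hard systems, and Section 4 proves the lower bound. Section 5 treats polynomial systems.

## 2. A nested dimension-reducing method and its convergence

**Notation.** For vectors, $\|\cdot\|$ is the maximum norm and $\|\cdot\|_2$ the Euclidean norm. The closed unit polydisc is $\Delta$. For a polynomial, $\|P\|$ is the sum of the moduli of its coefficients, and $\operatorname{Re}P$, $\operatorname{Im}P$ are taken coefficientwise. The letters $c$ and $C$ denote positive absolute constants. We assume that $\varepsilon$ is below a small absolute constant.

An *algorithm* works in rounds. In each round it names one or more points, each with an order, and receives the exact Taylor expansions of $F$ to those orders. An expansion with $s$ coefficients per component counts as $s$ *evaluations*. The requests and the output are measurable functions of the earlier answers and of a random seed. The algorithm *solves* a problem if it succeeds with probability at least $2/3$ on every admissible input. Its cost is the largest number of evaluations that it makes.

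**Definition 2.1.** The class $\mathscr E(n,\varepsilon)$ consists of the systems

$$f_j=\delta_jg_j+\sum_{i<j}a_{ji}f_i,\qquad j=1,\dots,n, \tag{2.1}$$

where the $\delta_j\in[\varepsilon,1]$ are constants, the $g_j$ and $a_{ji}$ are holomorphic near $\Delta\subset\mathbb C^n$, and on $\Delta$

$$|g_j(u)-u_j|\le10^{-3},\qquad \sum_{i<j}|a_{ji}(u)|\le\tfrac12 .$$

Only $F$ can be evaluated. We write $\operatorname{comp}(n,\varepsilon)$ for the least cost of finding $u\in\Delta$ with $\|F(u)\|\le\varepsilon$ on this class.

By Cauchy's estimate, $g_j(u)-u_j$ is $\frac1{500}$-Lipschitz on $\frac12\Delta$. Fix the last $n-j$ variables at $w$, where $\|w\|\le\frac12$. The equations $f_1=\dots=f_j=0$ are equivalent to $g_1=\dots=g_j=0$. By the contraction principle they have a unique solution $\varphi_j(w)$. The map $\varphi_j$ is holomorphic, $1$-Lipschitz and bounded by $10^{-3}$. Setting $r_j=\max_{i\le j}|g_i|$ and $r_0=0$, we have on $\frac12\Delta$

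$$0.99\,\|y-\varphi_j(w)\|\le r_j(y;w)\le1.01\,\|y-\varphi_j(w)\|,\qquad \|F\|\le2r_n. \tag{2.2}$$

At $\varphi_j(w)$, the Jacobian of $(f_1,\dots,f_j)$ in the first $j$ variables has an inverse of norm at most $2/\varepsilon$. The second derivative is bounded by an absolute constant. Hence a Newton step turns an error $d\le\varepsilon/C$ into an error at most $Cd^2/\varepsilon$.

Put $h=\varepsilon^3$ and fix an integer $K$ with $2\le K\le1/\varepsilon$. Then $O(\log K)$ Newton steps reduce an error $3h$ to $h^{8K}$. The difficulty is to reach accuracy $h$ in the first place.

**Lemma 2.2.** *Let $h<\eta\le10^{-3}$. Suppose that $\|u\|\le10^{-2}$, $r_{j-1}(u)\le h$ and $|g_j(u)|\le2\eta$. Then $O(nK\log K)$ evaluations produce a point $u'$, with the same last $n-j$ components, such that $\|u'\|\le10^{-2}$ and $r_j(u')\le\eta^K$.*

**Proof.** Let $w$ consist of the last $n-j$ components of $u$. For $|t|\le\frac12$ put

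$$\gamma(t)=(\varphi_{j-1}(t;w);t;w),\qquad \psi(t)=g_j(\gamma(t))=f_j(\gamma(t))/\delta_j .$$

The function $\psi(t)-t$ is $\frac1{500}$-Lipschitz, and $|\psi(u_j)|\le2.01\eta$. So the unique zero of $\psi$ is simple and lies within $3\eta$ of $u_j$. Also $|\psi|\ge\eta/2$ on the circle $|t-u_j|=4\eta$.

Take the nodes $t_a=u_j+ah/(2K)$, $a=0,\dots,2K$. Replacing $u_j$ by $t_a$ in $u$ gives a point within $3h$ of $\gamma(t_a)$. Compute $\gamma(t_a)$ to accuracy $h^{8K}$ by Newton's method, and evaluate $f_j$ at the result. Let $\Gamma$ and $\delta_j\Psi$ be the polynomials of degree at most $2K$ that interpolate the computed points and values.

We estimate the errors on the disc $|t-u_j|\le4\eta$. For exact data, Hermite's remainder formula on the circle $|t-u_j|=0.45$ gives an error at most $2(12\eta)^{2K+1}\le\eta^K/40$. The Lagrange polynomials are bounded by $(K/h)^{2K}\le h^{-4K}$. The errors in the data therefore contribute at most $C(2K+1)h^{4K}/\varepsilon\le\eta^K/20$. Hence

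$$\|\Gamma-\gamma\|\le\eta^K/10,\qquad|\Psi-\psi|\le\eta^K/10 .$$

By Rouché's theorem, $\delta_j\Psi$ has exactly one zero $t'$ in the disc, and $|\psi(t')|\le\eta^K/10$. The point $u'=\Gamma(t')$ satisfies $r_j(u')\le\eta^K$. Its first $j$ components are at most $\eta^K+10^{-3}$ in modulus. □

**Algorithm 1.** REDUCE$(j,u,\eta)$, for a point with $r_j(u)\le\eta$

1. If $j=0$ or $\eta\le h$, return $u$.
2. Replace $u$ by REDUCE$(j-1,u,\eta)$.
3. Replace $u$ by the point $u'$ of Lemma 2.2.
4. Return REDUCE$(j,u,\eta^K)$.

**Theorem 2.3.** *Let $F\in\mathscr E(n,\varepsilon)$, $2\le K\le1/\varepsilon$ and $L=\lceil\ell/\log K\rceil$. Then* REDUCE$(n,0,10^{-3})$ *returns a point with $\|F(u)\|\le\varepsilon$, after executing Step 3 at most $\binom{n+L}{n}-1$ times. Consequently*

$$\operatorname{comp}(n,\varepsilon)\le C\,nK\log K\,\binom{n+L}{n}. \tag{2.3}$$

**Proof.** We claim, by induction, that each call returns a point with $r_j\le h$ and leaves the last $n-j$ components unchanged. By (2.2), Step 2 moves $u$ by at most $3\eta$. So $|g_j(u)|\le2\eta$ afterwards, and Lemma 2.2 applies. This proves the claim, and the final residual is at most $2h\le\varepsilon$.

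Let $T(j,s)$ count the executions of Step 3 when $\eta$ must be raised to the power $K$ another $s$ times. Then $T(0,s)=T(j,0)=0$ and

$$T(j,s)=T(j-1,s)+1+T(j,s-1).$$

Hence $T(j,s)=\binom{j+s}{j}-1$. Initially $s\le L$. □

**Remark 2.4.** The method is deterministic and does not need to know the $\delta_j$. If $F$ is real on real points, all iterates are real.

## 3. A family of randomly perturbed systems

In (2.1), the term $\delta_jg_j$ is hidden by the other terms except where the earlier equations are almost satisfied. We now construct random systems for which even exact values cannot uncover it.

Fix integers $k,m,L\ge1$ and $b\ge2$, and put

$$M=b^m,\qquad N=kM,\qquad E=kmb\le N,\qquad D_j=2jE .$$

A quantity is called *moderate* if it is at most $\exp(N^C)$ for an absolute constant $C$. A product of $N^{O(1)}$ moderate quantities is moderate. Let $Q=N^{C_0}$, and define

$$\eta_s=\exp(-Q^{s+1})\quad(0\le s\le L),\qquad\tau=\eta_L,\qquad\delta=\tau^Q . \tag{3.1}$$

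The moderate bounds below do not depend on $Q$ or $L$. The absolute constant $C_0$ is chosen last, large in terms of those bounds.

The variables are $x_0$ and $x_{i,r}$, where $1\le i\le k$ and $0\le r<m$. Let $X$ be the common zero set of the $k(m-1)$ forms

$$x_{i,r-1}^{\,b}-x_{i,r}\,x_0^{\,b-1},\qquad 1\le i\le k,\quad1\le r<m. \tag{3.2}$$

For $u\in\mathbb C^k$, let $\pi(u)\in X$ be the point with $x_0=1$ and $x_{i,r}=u_i^{b^r}$. The multiples of these points are dense in $X$. Indeed, at a point of $X$ with $x_0=0$ only the $x_{i,m-1}$ can be nonzero, and we may hold them fixed while $x_0\to0$.

For a form $P$ we write $P(u)$ for $P(\pi(u))$. This polynomial has degree at most $b^{m-1}\deg P$ and norm at most $\|P\|$.

Conversely, a monomial in $u$ can be lifted to a monomial in the $x_{i,r}$. Write each exponent in base $b$ with $m$ digits, allowing the leading digit to be unbounded, and use these digits as exponents. Homogenizing with $x_0$ gives a linear map $\Lambda_e$ into forms of degree $e$. It preserves norms and real coefficients, and $(\Lambda_ep)(u)=p(u)$. Counting digits shows that

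$$\Lambda_ep\ \text{ is defined whenever }\ \deg p\le kM+d\,b^{m-1}\ \text{ and }\ e\ge E+d. \tag{3.3}$$

Let $g_j^0$ be fixed real forms of degree $D_j$ and norm at most $3/2$, to be specified later. For $j=1,\dots,k$ define

$$g_j=g_j^0+\sigma x_0\xi_j,\qquad f_j=\delta^jg_j+\sigma\sum_{i<j}\alpha_{ji}f_i+\sigma\kappa_j . \tag{3.4}$$

Here $\xi_j$ and $\alpha_{ji}$ are forms of degrees $D_j-1$ and $D_j-D_i$ with real standard Gaussian coefficients. The form $\kappa_j$ is standard Gaussian, for the Euclidean norm of the coefficients, in the space of real forms of degree $D_j$ that vanish on $X$. All these forms are independent.

We call $\omega_j=(\xi_j,(\alpha_{ji})_{i<j},\kappa_j)$ the *data of level $j$*. We also draw data of level $k+1$, which are used only in Theorem 5.4.

The total number $S$ of coefficients is moderate, and we take $\sigma=10^{-5}/S$. An outcome is *regular* if the norms of all the Gaussian forms sum to at most $10^{-3}/\sigma$. By Markov's inequality this has probability at least $0.99$. An outcome is *regular below $j$* if the same inequality holds for the levels $i<j$. In that case $\|g_i\|\le2$ and $\|f_i\|\le1$ for $i<j$. For a regular outcome,

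$$\delta^j|g_j(x)|\le2\max_{i\le j}|f_i(x)|,\qquad x\in X,\ \|x\|\le1. \tag{3.5}$$

A point $z\in\mathbb C^k$ is called *$j$-open* if $|g_i(z)|\le\tau$ for all $i<j$. The *grid* of nonzero polynomials $p_1(u_1),\dots,p_k(u_k)$ is the product of their sets of roots. We fix a moderate radius $R\ge3$; its value matters only in Theorem 5.4.

**Lemma 3.1.** *Let $j\le k+1$, and let the outcome be regular below $j$. Let $p_l(u_l)$, $l=1,\dots,k$, be monic of degree less than $M$, with roots of modulus at most $R$. If their grid contains no $j$-open point, then*

$$1=\sum_{i<j}B_i(u)\,g_i(u)+\sum_{l}p_l(u_l)\,H_l(u)$$

*for polynomials satisfying $\deg_{u_l}B_i<\deg p_l$ and $\deg H_l\le D_{j-1}b^{m-1}+\sum_{l'}\deg p_{l'}$. Their norms are at most a moderate multiple of $\tau^{-N-1}$.*

**Proof.** If the grid is empty, some $p_l$ equals $1$ and the claim is trivial. Otherwise let $\gamma=\sum_{i<j}\lambda_ig_i$, with the $\lambda_i$ independent and uniform in $[-1,1]$. At a grid point $z$ some $|g_i(z)|$ exceeds $\tau$, so $|\gamma(z)|\le\tau M^{-k}$ has probability at most $M^{-k}$. There are fewer than $M^k$ grid points. We can therefore fix $\lambda$ so that $|\gamma|>\tau M^{-k}$ on the grid.

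On $(R+1)\Delta$ the polynomial $\gamma$ has a moderate Lipschitz constant. Let $\Omega_l$ be the union of the closed discs of radius $r\le1$ about the roots of $p_l$. We can choose $r$, with $\tau/r$ moderate, so that $|\gamma|\ge\tau M^{-k}/2$ on $\Omega_1\times\dots\times\Omega_k$.

The tensor-product Hermite interpolant of $1/\gamma$ on the grid, counted with multiplicities, is

$$B(u)=\frac1{(2\pi\mathrm i)^k}\int_{\partial\Omega_1}\!\cdots\int_{\partial\Omega_k}\ \prod_{l}\frac{p_l(\zeta_l)-p_l(u_l)}{(\zeta_l-u_l)\,p_l(\zeta_l)}\ \frac{d\zeta}{\gamma(\zeta)} .$$

Each contour has length at most $2\pi M$, and $|p_l|\ge r^M$ on it. The divided differences of the $p_l$ are polynomials in $u_l$ of moderate norm. Hence $\|B\|$ is at most a moderate multiple of $\tau^{-N-1}$.

By Leibniz's rule, the Hermite data of $1-B\gamma$ vanish. Successive division of $1-B\gamma$ by $p_1,\dots,p_k$ therefore leaves remainder zero. These divisions do not raise the total degree, and they multiply norms by a moderate factor. Take the quotients as the $H_l$, and put $B_i=\lambda_iB$. □

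The next lemma converts this identity into a change of $f_j$ that the queries cannot detect.

**Lemma 3.2.** *Let $j\le k+1$, and let the outcome be regular below $j$. Let $\mathfrak a$ be an ideal of $\mathbb C[x]$, and let $p_l(u_l)$ be nonzero real polynomials of degree less than $M$ with $\Lambda_Ep_l\in\mathfrak a$. Suppose that $p_l=p_l^-p_l^+$ up to a constant factor, where $\|p_l^+\|\le2$ and the $p_l^-$ satisfy the hypotheses of Lemma 3.1. Put $P=\prod_lp_l^+$.*

*Then there are forms $\beta_i$ of degree $D_j-D_i$, and a form $\chi$ of degree $D_j$ vanishing on $X$, such that $\|\chi\|+\sum_i\|\beta_i\|\le\tau$ and the real and imaginary parts of*

$$\delta^j\Lambda_{D_j}P+\sum_{i<j}\beta_if_i+\chi \tag{3.6}$$

*belong to $\mathfrak a$.*

**Proof.** Multiplying the identity of Lemma 3.1 by $P$ gives

$$P-\sum_{i<j}PB_ig_i=\sum_lp_l^-p_l^+\tilde H_l,\qquad\tilde H_l=H_l\prod_{l'\ne l}p_{l'}^+ . \tag{3.7}$$

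Here $\deg PB_i\le kM$ and $\deg\tilde H_l\le kM+D_{j-1}b^{m-1}$. Since $D_j-E=E+D_{j-1}$, relation (3.3) allows us to define

$$W=\sum_l\Lambda_E(p_l^-p_l^+)\,\Lambda_{D_j-E}\tilde H_l,\qquad T_i=\Lambda_{D_j-D_i}(PB_i).$$

The form $W$ is a combination of the real forms $\Lambda_Ep_l$. Hence $\operatorname{Re}W$ and $\operatorname{Im}W$ lie in $\mathfrak a$. Put

$$\beta_i=-\delta^{j-i}T_i+\sigma\sum_{i<l<j}\delta^{j-l}T_l\,\alpha_{li},$$

and define $\chi$ so that (3.6) equals $\delta^jW$.

On $X$ we have $\delta^lg_l=f_l-\sigma\sum_{i<l}\alpha_{li}f_i$. Thus $\sum_i\beta_if_i=-\delta^j\sum_iT_ig_i$ on $X$, and (3.7) shows that $\chi$ vanishes there.

Every term of $\beta_i$ and $\chi$ carries a factor $\delta$. Their total norm is therefore at most a moderate multiple of $\delta\tau^{-N-1}$, which is at most $\tau$ by (3.1). □

## 4. A lower bound for arbitrary methods

Let an algorithm be applied to (3.4), with fewer than $M/2$ evaluations in $q$ rounds. We may assume that it respects these limits on every outcome, by stopping it when necessary. If it stops early, the remaining rounds are empty. We may also assume that $q<M/2$.

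Let $\mathfrak a_t$ be the ideal of polynomials whose Taylor data requested in rounds $1,\dots,t$ all vanish. The answers in those rounds amount to knowing $F$ modulo $\mathfrak a_t$.

The real dimension of $\mathbb C[x]/\mathfrak a_t$ is less than $M$. So for each $l$ there is a nonzero real polynomial $p_l^t(u_l)$ of degree less than $M$ with $\Lambda_Ep_l^t\in\mathfrak a_t$. We take the monic one of least degree, and let $Y_t$ be the grid of $p_1^t,\dots,p_k^t$. Then $Y_0$ is empty.

Finally, let $Y_{q+1}=\{\hat u\}$, where $\hat u\in\mathbb C^k$ is any point computed from the output. Given the seed, both $Y_t$ and $Y_{t+1}$ are determined by the answers in the first $t$ rounds.

**Proposition 4.1.** *With probability at least $0.98$, the outcome is regular and the following holds. For every $t\le q+1$ with $t<\binom{k+L}{k}$, the set $Y_t\cap\Delta$ contains no $(k+1)$-open point.*

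**Proof.** Let $A\ge M$ be a moderate Lipschitz constant on $3\Delta$ for all polynomials of degree at most $D_kb^{m-1}$ and norm at most $2$. Put $\rho_s=\eta_s/A$.

For $0\le t\le q$, $1\le j\le k$ and $0\le s<L$, call $y\in Y_{t+1}\cap2\Delta$ a *lucky guess* if

* (a) no $j$-open point of $Y_t$ lies within distance $\rho_s$ of $y$, and
* (b) $|g_j(y)|\le M\eta_{s+1}$.

*Step 1: lucky guesses are unlikely.* Fix $t$, $j$, $s$ and the position of $y$ in an enumeration of $Y_{t+1}$. Condition on the seed and on the data of all levels other than $j$, assuming regularity below $j$.

The form $f_j$ is now an affine function of $\omega_j$. Each later $f_i$ is a fixed polynomial plus a fixed polynomial multiple of $f_j$. So the answers are adaptive affine measurements of $\omega_j$.

Condition also on the answers in the first $t$ rounds. Let $V$ be the space of shifts of $\omega_j$ that change $f_j$ by an element of $\mathfrak a_t$. The orthogonal projection of $\omega_j$ on $V$ is still standard Gaussian. This follows by induction on the measurements, from rotation invariance (cf. [16]). The point $y$ and the truth of (a) are now fixed, and we assume (a).

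Let $p_l^-$ be the monic factor of $p_l^t$ whose roots lie within $\rho_s$ of $y_l$. Let $p_l^+$ be the product of $(u_l-z)/(1+|z|)$ over the other roots $z$. Each of these factors has norm $1$, and modulus at least $\rho_s/4$ at $y_l$. Hence

$$\|P\|\le1,\qquad|P(y)|\ge(\rho_s/4)^N .$$

By (a), Lemma 3.2 applies. It shows that the real and imaginary parts of

$$v=\sigma^{-1}\big(\Lambda_{D_j-1}P,\ (\beta_i)_{i<j},\ \chi\big) \tag{4.1}$$

belong to $V$. They have Euclidean norm at most $2/\sigma$, and one of them shifts $g_j(y)$ by at least $|P(y)|/2$.

Condition further on the components of $\omega_j$ orthogonal to that vector. Then $g_j(y)=a_0+a_1\zeta$, where $\zeta$ is a real standard Gaussian variable and $|a_1|\ge\sigma|P(y)|/4$. So (b) has probability at most $M\eta_{s+1}/|a_1|$, which is at most a moderate multiple of $\eta_{s+1}\eta_s^{-N}$.

There are at most $kM^{k+1}$ choices of $t$, $j$ and the position. The probability of a regular outcome with some lucky guess is therefore at most a moderate multiple of

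$$\sum_{s\ge0}\exp\big(-(Q-N)Q^{s+1}\big).$$

This is at most $0.01$ when $C_0$ is large.

*Step 2: without luck, every stage is visited.* Suppose that the outcome is regular and that there is no lucky guess. A *state* is a sequence of integers $L\ge s_1\ge\dots\ge s_k\ge0$. There are $\binom{k+L}{k}$ states. We order them lexicographically, comparing $s_k$ first.

For a nonzero state, let $j$ be the largest index with $s_j=s_1$. The immediate predecessor of this state is

$$s'=(L,\dots,L,\ s_j-1,\ s_{j+1},\dots,s_k).$$

Say that $y$ *has state $s$ with slack $a$* if $|g_i(y)|\le a\eta_{s_i}$ for all $i$.

Let $y\in Y_{t+1}\cap2\Delta$ have a nonzero state $s$ with slack $a\le M$. Since $y$ is not a lucky guess, there is a $j$-open point $z\in Y_t$ within $\rho_{s_j-1}$ of $y$. For $i<j$ we have $|g_i(z)|\le\eta_L$. For $i\ge j$ we have

$$|g_i(z)|\le a\eta_{s_i}+\eta_{s_j-1}\le(a+1)\eta_{s'_i}.$$

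So $z$ has state $s'$ with slack $a+1$.

A $(k+1)$-open point of $Y_t\cap\Delta$ has the last state $(L,\dots,L)$ with slack $1$. If $t<\binom{k+L}{k}$, we can apply the preceding argument $t$ times. Indeed $t\le q+1\le M$, so the slack at each application is at most $M$, and the total displacement is at most $M\rho_0\le1$. This produces a point of the empty set $Y_0$, a contradiction. □

**Theorem 4.2.** *Let $K\ge2$ and $L\ge1$ be integers, and let $\varepsilon\le\exp(-(nK)^{CL})$. An algorithm that solves $\|F(u)\|\le\varepsilon$, $u\in\Delta$, on $\mathscr E(n,\varepsilon)$ needs at least $K/2$ evaluations or at least $\binom{n+L}{n}-1$ rounds. This holds even if the inputs are restricted to polynomials with real coefficients.*

**Proof.** Take $k=n$, $m=1$, $b=K$ and $g_j^0=x_{j,0}\,x_0^{D_j-1}$, and set $x_0=1$. There are no equations (3.2), and $\kappa_j=0$. With $C=6C_0$ we have

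$$\varepsilon\le\exp(-Q^{L+5})\le\delta^n\tau/2.$$

Every regular outcome thus belongs to $\mathscr E(n,\varepsilon)$. By (3.5), a correct output $\hat u$ is $(n+1)$-open.

If the algorithm stays below both limits, Proposition 4.1 with $t=q+1$ bounds its probability of success by $0.02$. But an algorithm that solves the problem succeeds with probability at least $0.99\cdot\frac23$. □

The number of rounds has the same form as the number of extrapolations in Theorem 2.3.

**Corollary 4.3.** (i) *For fixed $n$ there are constants $c_n,C_n>0$ such that, for all sufficiently small $\varepsilon$,*

$$c_n(\ell/\log\ell)^n\le\operatorname{comp}(n,\varepsilon)\le C_n\,\ell^{\,n}.$$

(ii) *If $n\ge2$ and $C\log n\le\ell\le n$, then $\log\operatorname{comp}(n,\varepsilon)=\Theta(\sqrt{\ell\log n})$.*

**Proof.** With $L=\lfloor c\ell/\log(nK)\rfloor\ge1$, Theorem 4.2 gives

$$\operatorname{comp}(n,\varepsilon)\ge\min\Big\{\frac K2,\ \binom{n+L}{n}-1\Big\}.$$

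For (i), use $K=\lceil2\ell^n\rceil$ here and $K=2$ in (2.3).

For (ii), use $K=\lceil\exp\sqrt{\ell\log n}\,\rceil$ in both bounds. Both values of $L$ are then of order $\sqrt{\ell/\log n}$, and the one in the lower bound is at most $\sqrt n$. The claim follows from $(1+n/L)^L\le\binom{n+L}{n}\le(n+1)^L$. □

**Remark 4.4.** The lower bounds carry over to minimization. For a real system in $\mathscr E(n,\varepsilon)$, the objective $f=\sum_jf_j^2$ has a unique global minimizer in $[-1,1]^n$. It is interior, and the Hessian there is nonsingular. A Taylor expansion of $f$ is determined by that of $F$ to the same order, and $f(u)\le\varepsilon^2$ implies $\|F(u)\|\le\varepsilon$.

## 5. Applications to polynomial systems

We now consider $n$ forms in $n+1$ complex variables, which always have a projective zero. A point $x\ne0$ has *relative residual $\varepsilon$* if

$$|f(x)|\le\varepsilon\,\|f\|\,\|x\|^{\deg f}$$

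for every form $f$ of the system. Throughout this section we take

$$g_j^0=x_{j,m-1}^{D_j}-\tfrac12x_0^{D_j}.$$

Together, (3.2) and (3.4) give $km$ real forms in $km+1$ variables.

**Lemma 5.1.** *Let the outcome be regular. If $x\in X$ and $\max_i|x_{i,m-1}|\ge|x_0|$, then $|g_i(x)|\ge\|x\|^{D_i}/3$ for some $i$. All projective zeros of the system are simple and have the form $\pi(u)$ with $u\in\Delta$.*

**Proof.** On $X$ we have $\|x\|=\max(|x_0|,\max_i|x_{i,m-1}|)$. If $|x_{i,m-1}|=\|x\|$, then $|g_i(x)|\ge(\frac12-10^{-3})\|x\|^{D_i}$. This proves the first claim and shows that every zero is some $\pi(u)$ with $u\in\Delta$.

Put $d_j=D_jb^{m-1}$. At a zero, $|u_j|^{d_j}\ge0.499$, so the derivative of $u_j^{d_j}$ has modulus at least $0.499\,d_j$. The moduli of the partial derivatives of $\sigma\xi_j(u)$ sum to at most $10^{-3}d_j$. Thus the Jacobian of $(g_1,\dots,g_k)$ in $u$ is strictly diagonally dominant.

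In the chart $x_0=1$, the equations (3.2) have independent differentials and define the graph of $\pi$. On this graph, $(f_j)$ is an invertible matrix times $(g_j)$. So the zero is simple. □

**Theorem 5.2.** *Let $\varepsilon\le\exp(-e^{Cn})$. Consider systems of $n$ real forms of degree at most $4n^{3/2}$ in $n+1$ variables, with only simple zeros. An algorithm that finds a point of relative residual $\varepsilon$ for every such system has cost at least $2^{\lfloor\sqrt n\rfloor-1}$.*

**Proof.** Take $k=m=L=\lfloor\sqrt n\rfloor$ and $b=2$. The degrees are at most $D=D_k=4k^3$. If $km<n$, add $n-km$ variables, and equations setting them equal to zero. These reveal nothing, and the added coordinates can be dropped from a correct output. For large $C$ we have $\varepsilon\le\exp(-Q^{L+5})$.

Let the outcome be regular, and let $\hat x$ be a correct output with $\|\hat x\|=1$. We move it to a point $x'\in X$. Keep $\hat x_0$ and the $\hat x_{i,m-1}$. For $r=m-1,\dots,1$, let $x'_{i,r-1}$ be a $b$th root of $x'_{i,r}\hat x_0^{\,b-1}$ nearest to $\hat x_{i,r-1}$. Then

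$$|\hat x_{i,r-1}-x'_{i,r-1}|^b\le2\varepsilon+|\hat x_{i,r}-x'_{i,r}| .$$

By induction, $\|\hat x-x'\|\le4\varepsilon^{1/M}$. Also $\frac12\le\|x'\|\le1$.

The $f_j$ are $D$-Lipschitz on the unit polydisc. So (3.5) and (3.1) give

$$|g_j(x')|\le10D\,\delta^{-k}\varepsilon^{1/M}\le2^{-D}\tau,\qquad j=1,\dots,k.$$

By Lemma 5.1 we must have $|x'_0|=\|x'\|$. Hence $x'=x_0'\,\pi(\hat u)$, where $\hat u\in\Delta$ is $(k+1)$-open. The point $\hat u$ is computed from the output alone.

Suppose that the cost is less than $2^{k-1}=M/2$. Then $q+1\le2^{k-1}<\binom{2k}{k}$. By Proposition 4.1 the probability of success is at most $0.02$, a contradiction. □

**Remark 5.3.** Since $\ell=Cn$ is allowed, no bound polynomial in $n$, $D$ and $\ell$ is possible. In particular, no method with polynomially many evaluations per iteration can guarantee relative residual $2^{-2^p}$ after $p+\operatorname{poly}(n,D)$ iterations, for all $p$ and all such systems.

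This remains true if an exact solution of a one-dimensional equation, the basic operation of [7, 8], is counted as one evaluation. The restriction of the system to a line is determined by $D+1$ values.

We turn to the error in the point itself. Distances are angles between complex lines.

**Theorem 5.4.** *Let $n\ge2$ and $D\ge8n$. Consider systems of $n$ real forms of degree at most $D$ in $n+1$ variables, with only simple zeros. An algorithm that finds a point within angle $1/3$ of a zero for every such system has cost at least*

$$\tfrac12\left\lfloor\frac{D}{4n}\right\rfloor^{n-1}.$$

**Proof.** Take $k=1$, $m=n-1$, $b=\lfloor D/4n\rfloor$ and $L=M$. Put $d=D_2=4mb\le D$. Adjoin a variable $x_*$ and the form

$$f_2=\delta^2\big(x_*^d-\theta x_0^d+\sigma x_0\xi_2\big)+\sigma\alpha_{21}f_1+\sigma\kappa_2 .$$

The parameter $\theta$ is either $\frac12$ or the moderate number $\theta_1=1+(100\sqrt n)^d$. The dependence on $x_*$ is known, so requests reduce to requests in the other variables. The proof of Proposition 4.1 applies unchanged, with $f_2$ as one more later equation.

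Let the outcome be regular. By Lemma 5.1, every zero can be normalized so that $x=\pi(u)$ with $u\in\Delta$. Then $1\le\|x\|_2\le\sqrt n$ and $|x_*^d-\theta|\le10^{-3}$. In particular $x_*\ne0$, so all zeros are simple.

For $\theta=\frac12$, every zero makes an angle at least $\pi/4$ with the $x_*$-axis. For $\theta=\theta_1$, this angle is at most $0.01$. Let $\mathscr A$ be the event that the output makes an angle greater than $0.4$ with that axis. Write $\mathbb P_0$ and $\mathbb P_1$ for the two laws. A correct algorithm has

$$\mathbb P_0(\mathscr A)\ge0.66,\qquad\mathbb P_1(\mathscr A)\le0.35. \tag{5.1}$$

Suppose that its cost is less than $M/2$. Passing from $\mathbb P_0$ to $\mathbb P_1$ amounts to shifting $\omega_2$ by

$$v_0=-(\theta_1-\tfrac12)\,\sigma^{-1}\,(x_0^{d-1},0,0).$$

Condition on the seed and on $\omega_1$. Let $V$ be the space of shifts of $\omega_2$ that change $f_2$ by an element of $\mathfrak a_q$, and let $\Pi$ be the orthogonal projection on $V^\perp$.

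The answers determine $\Pi\omega_2$, and the component of $\omega_2$ in $V$ remains standard Gaussian. Integrating this component out of the Gaussian density ratio, we find that the likelihood ratio of the answers is

$$\exp\big(\langle\Pi v_0,\omega_2\rangle-\tfrac12\|\Pi v_0\|_2^2\big). \tag{5.2}$$

Consider the event of Proposition 4.1. Since $q<L+1$, the set $Y_q$ has no $2$-open point in $\Delta$. By Lemma 5.1 it has none outside $\Delta$ either.

Take $R=10^3N\theta_1/\sigma^2$, which is moderate. Let $p_1^-$ be the monic factor of $p_1^q$ whose roots have modulus at most $R$. Let $P=p_1^+$ be the product of $1-u_1/z$ over the other roots $z$. Then $\|P-1\|\le2N/R$.

Lemma 3.2 with $j=2$ gives a vector $v$ as in (4.1), with $\operatorname{Re}v\in V$. Therefore

$$\|\Pi v_0\|_2\le\big\|v_0+(\theta_1-\tfrac12)\operatorname{Re}v\big\|_2\le\frac{\theta_1}\sigma\Big(\frac{2N}R+\tau\Big)\le\frac\sigma{200}.$$

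Regularity gives $\|\omega_2\|_2\le10^{-3}/\sigma$. So (5.2) is at least $0.99$ on an event of $\mathbb P_0$-probability at least $0.98$. Hence

$$\mathbb P_1(\mathscr A)\ge0.99\,\big(\mathbb P_0(\mathscr A)-0.02\big)>0.6,$$

which contradicts (5.1). □

**Remark 5.5.** The whole system is determined by $\binom{n+D}{n}$ evaluations. So for $n\ge2$ and $D\ge8n$, the optimal cost in Theorem 5.4 is $\exp\Theta(n\log(D/n))$. Up to a constant in the exponent, locating one zero costs as much as recovering every coefficient.

Two Newton steps take an approximate zero in Smale's sense to within angle $\pi/16<1/3$ of a zero. Up to $O(n)$ evaluations, the lower bound therefore applies to approximate zeros as well.

## 6. Concluding remarks

Near a well-conditioned solution, one-dimensional reductions need not be nested, as [7, 8] show. On the class $\mathscr E(n,\varepsilon)$ no method escapes the cost of nesting. For fixed $n$, Algorithm 1 is optimal there up to a constant multiple of $(\log\ell)^n$. For black-box polynomial systems, the same mechanism excludes uniform quadratic convergence at polynomial cost.

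The lower bounds count evaluations in the worst case. The hard systems are very ill-conditioned and have many monomials. The results therefore do not conflict with the average-case theorems of [2, 5, 6, 10]. They also do not exclude costs polynomial in $\log(1/\varepsilon)$ for reaching a small residual, or costs polynomial in the length of an explicit description of the system.

We have not proved an upper bound matching Theorem 5.2 for general polynomial systems. It remains open whether they can all be solved to relative residual $\varepsilon$ with $\operatorname{poly}(n,D)\exp O(\sqrt{\ell\log(nD)})$ evaluations.

## References

[1] M. Aldi, S. Gharibian and D. Rudolph, An unholy trinity: TFNP, polynomial systems, and the quantum satisfiability problem, arXiv:2412.19623.

[2] C. Beltrán and L.M. Pardo, Smale's 17th problem: average polynomial time to compute affine and projective solutions, *J. Amer. Math. Soc.* **22** (2009) 363–385.

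[3] R. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.* **20** (1973) 327–341.

[4] K.M. Brown, A quadratically convergent Newton-like method based upon Gaussian elimination, *SIAM J. Numer. Anal.* **6** (1969) 560–569.

[5] P. Bürgisser and F. Cucker, On a problem posed by Steve Smale, *Ann. of Math.* **174** (2011) 1785–1836.

[6] P. Bürgisser, F. Cucker and P. Lairez, Rigid continuation paths II. Structured polynomial systems, *Forum Math. Pi* **11** (2023) e12.

[7] T.N. Grapsa and M.N. Vrahatis, A dimension-reducing method for solving systems of nonlinear equations in $\mathbb R^n$, *Internat. J. Comput. Math.* **32** (1990) 205–216.

[8] T.N. Grapsa and M.N. Vrahatis, A dimension-reducing method for unconstrained optimization, *J. Comput. Appl. Math.* **66** (1996) 239–253.

[9] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* **5** (1989) 379–416.

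[10] P. Lairez, A deterministic algorithm to compute approximate roots of polynomial systems in polynomial average time, *Found. Comput. Math.* **17** (2017) 1265–1292.

[11] P.J. Lanzkron, D.J. Rose and J.T. Wilkes, An analysis of approximate nonlinear elimination, *SIAM J. Sci. Comput.* **17** (1996) 538–559.

[12] J. Renegar, On the worst-case arithmetic complexity of approximating zeros of systems of polynomials, *SIAM J. Comput.* **18** (1989) 350–370.

[13] K. Sikorski, Optimal solution of nonlinear equations satisfying a Lipschitz condition, *Numer. Math.* **43** (1984) 225–240.

[14] S. Smale, Mathematical problems for the next century, *Math. Intelligencer* **20** (2) (1998) 7–15.

[15] S. Telen, M. Van Barel and J. Verschelde, A robust numerical path tracking algorithm for polynomial homotopy continuation, *SIAM J. Sci. Comput.* **42** (2020) A3610–A3637.

[16] J.F. Traub, G.W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity* (Academic Press, New York, 1988).

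[17] G.W. Wasilkowski, Any iteration for polynomial equations using linear information has infinite complexity, *Theoret. Comput. Sci.* **22** (1983) 195–208.
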